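# A Complexity Threshold for the Proximal Subproblems of General Variational Inequalities with Separable Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal point algorithms reduce a monotone general variational inequality to uniformly strongly monotone subproblems. We ask how many operator evaluations one subproblem needs when the nonsingular operators are bi-Lipschitz, with condition number $\kappa$, on blocks of dimension at most $n$. There are absolute constants $c_0,C_0>0$ with the following properties. If $\kappa\le 1+c_0/\log n$, a deterministic secant method halves the error with $O(n)$ evaluations, for fixed values of the other problem constants. If $\kappa= 1+C_0/\log n$ and $n$ is large, every randomized method needs more than $2^{n^{1/205}}$ evaluations in the worst case. This holds even for smooth operators whose derivatives of all orders can be evaluated.

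**Keywords:** General variational inequalities, proximal subproblem, near-isometry, oracle complexity.

**AMS Subject Classification:** 90C33, 90C60, 65H10

## 1 Introduction

General variational inequalities (GVI), introduced in [1], involve two operators where the classical problem has one. We study the separable case: find $(x^*,y^*)\in\mathbb R^n\times\mathbb R^m$ such that $(f_1(x^*),f_2(y^*))\in\Omega$ and

$$(x-f_1(x^*))^\top g_1(x^*)+(y-f_2(y^*))^\top g_2(y^*)\ge0,\qquad\forall (x,y)\in\Omega. \tag{1}$$

Here $\Omega=\{(x,y)\in\mathcal X\times\mathcal Y: Ax+By=b\}$, the sets $\mathcal X,\mathcal Y$ are nonempty, closed and convex, and $n\ge\max\{m,2\}$.

Implicit and proximal methods for GVI were developed in [2,3], and related methods for monotone pairs of operators remain under study [5]. Sun and Tian [4] gave an approximate proximal point algorithm (APPA) for (1). They proved that its subproblems are uniformly strongly monotone, and remarked that these are therefore easier than (1). However, this monotonicity relates the two operators to each other and gives no search direction in $x$. It is natural to ask how well conditioned $g_1,g_2$ must be before a subproblem is really easy.

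We show that the critical excess $\kappa-1$ of the condition number has order $1/\log n$. Below a small multiple of this quantity, the number of evaluations is at most linear in $n$ when the other constants are fixed (Theorem 3.1). Above a large multiple, it is exponential in a power of $n$, even for randomized methods (Theorem 3.2).

Exponential lower bounds are known for Brouwer fixed points [6,7], nonconvex min-max problems [8] and deterministic nonsmooth optimization [9]. Those problem classes do not require a Lipschitz inverse. The closest geometric work concerns the approximation of near-isometries by isometries, begun by John [10]. Matoušková [11] used logarithmic spirals to show that no dimension-free approximation holds, and Kalton [12] found the sharp logarithmic dependence on the dimension.

Our upper bound combines Kalton's theorem with Broyden's update [13]. The main work is the lower bound, since a map far from all isometries may still be easy to invert. It borrows the spirals, the idea of a chain that reveals one coordinate per query [14], random trigonometric features [15] and nearly disjoint supports [16].

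Section 2 states the subproblem and the assumptions. Section 3 proves the two bounds, and Section 4 concludes.

## 2 Preliminaries

Norms are Euclidean or spectral unless marked otherwise, and $P_{\mathcal X}$ is the projection onto $\mathcal X$. For $\beta>0$ and $w=(x,y,\lambda)$, put

$$R(w)=(p,q,\lambda)=\big(\beta(g_1(x)-A^\top\lambda),\ \beta(g_2(y)-B^\top\lambda),\ \lambda\big).$$

Given $w^k$, the exact subproblem of [4] is

$$\begin{cases}f_1(x)+p-p^k=P_{\mathcal X}[f_1(x)-p^k],\\ f_2(y)+q-q^k=P_{\mathcal Y}[f_2(y)-q^k],\\ \lambda=\lambda^k-\beta(Af_1(x)+Bf_2(y)-b).\end{cases} \tag{2}$$

**Definition 2.1** Let $\bar w$ solve (2). A point $w$ is a *$\delta$-solution* if $\|R(w)-R(\bar w)\|\le\delta\|R(w^k)-R(\bar w)\|$.

**Assumptions.** The following hold for $i=1,2$ and all arguments $a,a'$, with known constants.

(A). $(f_i(a)-f_i(a'))^\top(g_i(a)-g_i(a'))\ge0$ and $\|f_i(a)-f_i(a')\|\le L\|g_i(a)-g_i(a')\|$.

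(B). $\rho_i\|a-a'\|\le\|g_i(a)-g_i(a')\|\le\kappa\rho_i\|a-a'\|$, where $\rho_i>0$.

Assumption (A) and the left inequality in (B) are made in [4]. By invariance of domain, $g_1,g_2$ and $R$ are bijections. We count evaluations of $f_i,g_i$; projections and arithmetic are free.

**Lemma 2.1** ([12]) There is an absolute constant $C$ with the following property. Let $\psi$ map the unit ball of $\mathbb R^n$ into $\mathbb R^n$, with $\psi(0)=0$ and $\|d-d'\|\le\|\psi(d)-\psi(d')\|\le(1+\eta)\|d-d'\|$, where $\eta<1$. Then some orthogonal $U$ satisfies $\|\psi(d)-Ud\|\le C\eta(1+\log n)$ on the ball.

**Definition 2.2** A matrix $U$ is an *$\eta$-frame* of a map $\Psi$ at $x$ if $\Psi-U$ is $\eta$-Lipschitz near $x$.

For small $\eta$, orthogonal $O(\eta)$-frames pass to direct sums, inverses and compositions of boundedly many maps. Suppose that a proper map $\Psi$ of a Euclidean space into itself has an orthogonal $\eta$-frame everywhere, with $\eta<1$. It is a local homeomorphism by the contraction principle, hence a covering, hence a homeomorphism. Applying the local bounds to $\Psi$ and $\Psi^{-1}$ along segments gives

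$$(1-\eta)\|x-x'\|\le\|\Psi(x)-\Psi(x')\|\le(1+\eta)\|x-x'\|. \tag{3}$$

## 3 Secant Method and Complexity Threshold

We begin with an equation $g(x)=v$, where $g$ satisfies (B) with constants $\rho,\kappa$.

**Algorithm 3.1.** The secant method for halving a residual

**Step 0.** Given $x$ and $g(x)\ne v$, set $t=\|v-g(x)\|$, $e=(v-g(x))/t$ and $K=0$. Write $\psi(d)=(g(x+td/\rho)-g(x))/t$.

**Step 1.** Choose a unit vector $d$ such that $Kd=\mu e$ for some $\mu\ge0$. If $K$ is singular, take a null vector.

**Step 2.** If $\|\psi(d)-Kd\|\le1/5$, return $x^+=x+td/\rho$.

**Step 3.** Replace $K$ by $K+(\psi(d)-Kd)d^\top$ and go to Step 1.

**Lemma 3.1.** There is an absolute $c_0>0$ such that, if $\kappa\le1+c_0/\log n$, Algorithm 3.1 stops within $50n+1$ evaluations and $\|g(x^+)-v\|\le t/2$.

**Proof.** For small $c_0$ we have $\kappa\le1.1$, and Lemma 2.1 gives an orthogonal $U$ with $\|\psi(d)-Ud\|\le1/20$ on the unit ball. Each update decreases $\|K-U\|_F^2$ by

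$$\|Kd-Ud\|^2-\|\psi(d)-Ud\|^2\ge(3/20)^2-(1/20)^2=1/50.$$

The initial value is at most $n$. At termination, $1\le\|\psi(d)\|\le1.1$ implies $|\mu-1|\le0.3$, so $\|\psi(d)-e\|\le1/2$. ∎

**Theorem 3.1.** Assume (A) and (B) with $\kappa\le1+c_0/\log n$. Put $a=\|(A\ B)\|$ and $\ell=2+\beta a+L(1+\beta a)^2/\beta$. For $0<\delta\le1/2$, a deterministic method finds a $\delta$-solution of (2) with $O(n\ell^2\log\ell\,\log(1/\delta))$ evaluations.

**Proof.** In the variable $z=R(w)$, define

$$\mathcal A(z)=\big(f_1(x),f_2(y),\beta(Af_1(x)+Bf_2(y)-b)\big),\qquad \mathcal B(z)=\big(-N_{\mathcal X}^{-1}(-p),-N_{\mathcal Y}^{-1}(-q),0\big),$$

where $N$ denotes the normal cone. Then (2) reads $0\in z-z^k+\mathcal A(z)+\mathcal B(z)$. Differences between two points satisfy

$$\Delta\mathcal A^\top\Delta z=\beta\sum_i\Delta f_i^\top\Delta g_i\ge0,\qquad\|\Delta\mathcal A\|\le L(1+\beta a)^2\beta^{-1}\|\Delta z\|.$$

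The operator $\mathcal B$ is maximal monotone. The resolvent of $\gamma\mathcal B$ maps $p$ to $p+\gamma P_{\mathcal X}[-p/\gamma]$, and similarly for $q$. With $\gamma=\ell^{-2}$, the map

$$\mathcal F(z)=(I+\gamma\mathcal B)^{-1}\big(z-\gamma(z-z^k+\mathcal A(z))\big)$$

is therefore a contraction with factor $1-\gamma/2$. Its fixed point is $\bar z=R(\bar w)$.

Given $w$, compute $\mathcal F(z)=(p^+,q^+,\lambda^+)$. Starting from $x,y$, apply Algorithm 3.1 repeatedly to

$$g_1(x)=p^+/\beta+A^\top\lambda^+,\qquad g_2(y)=q^+/\beta+B^\top\lambda^+.$$

The initial joint residual is at most $\ell\|\mathcal F(z)-z\|/\beta$. After $O(\log\ell)$ halvings we obtain $w^+$ with

$$\|R(w^+)-\mathcal F(z)\|\le\tfrac\gamma8\|\mathcal F(z)-z\|\le\tfrac\gamma4\|z-\bar z\|.$$

Thus $O(n\log\ell)$ evaluations reduce $\|z-\bar z\|$ by the factor $1-\gamma/4$. Iterating from $w^k$ proves the assertion. ∎

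We turn to the lower bound, which uses its own notation. We first construct a near-isometry $\Gamma$ in exponentially many coordinates. It reveals these coordinates one at a time, and it moves only polynomially many of them near any point of a large ball. The latter property lets us reproduce its behavior in polynomial dimension.

Let $s$ be a sufficiently large integer, and put

$$\varepsilon=1/\log s,\qquad\Lambda=\exp(s^{11}),\qquad[t]=\min\{1,\max\{0,t\}\}.$$

All implied constants are absolute, $\log0=-\infty$, and $e_i$ denotes a coordinate vector. *Rotating $(a,a')$ by $\theta$* means replacing it by $(a\cos\theta+a'\sin\theta,\,-a\sin\theta+a'\cos\theta)$.

We call the coordinates *wires* and group them into intervals called *modules*. A module of order $0$ is one wire. A module of order $h\ge1$ consists of one wire, then modules of orders $h-2,h-3,\dots,0$ (its *children*), then one more wire. Its first and last wires are its *ends*, and the first is its *head*.

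Fix a module $\{1,\dots,M\}$ of order $s$, together with all its descendants. The sizes satisfy the Fibonacci recurrence, so $(3/2)^s+2\le M\le2^s$. Each wire is an end of exactly one module, namely the smallest one containing it.

For $u\in\mathbb R^M$, put $\hat u_i=\max\{|u_i|-1,0\}$. For a module $\nu$ of order $h\ge1$, let $I_\nu$ consist of the ends of $\nu$ and of its children. Each wire lies in at most two of these sets. Define

$$D_\nu=\|u_{I_\nu}\|,\qquad E_\nu=\|(\hat u_i)_{i>\max\nu}\|,\qquad\theta_j(r)=\tfrac\pi2[\log_\Lambda r-2j].$$

The vector $\Gamma(u)$ is obtained by applying one *gate* for each such module, in increasing order of $h$. The quantities $D_\nu,E_\nu$ always refer to the original input $u$. The gate of $\nu$ acts on the current values $z=(z_0,\dots,z_h)$. Here $z_0$ is on the last wire, $z_h$ is on the head, and $z_j$ is on the head of the child of order $j-1$ for $0<j<h$. There are two forms.

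- **First form, if $D_\nu\ge E_\nu/s$.** For $j=1,\dots,h$ in turn, rotate $(z_j,z_{j-1})$ by $\theta_j(\max\{r_j,E_\nu\})$, where $r_j$ is the current norm of this pair.
- **Second form, if $D_\nu<E_\nu/s$.** Apply $W^tQ^t$, with principal powers and $t=[2+\log_s(D_\nu/E_\nu)]$. The matrix $W$ performs the rotations $j=1,\dots,h-1$ with angles $\theta_j(E_\nu)$, and $Q$ rotates $(z_h,z_0)$ by $\theta_h(E_\nu)$.

The second form gradually switches off a gate when later wires carry much larger values. We write $\Gamma(u)=U(u)u$, where $U(u)$ is the product of the orthogonal gate matrices.

**Lemma 3.2.**

(a). The matrix $W^tQ^t$ is well defined. It is $O(1)$-Lipschitz in $t$ and, for fixed $t$, $O(s^{-10})$-Lipschitz in $\log E_\nu$.

(b). The input of the gate satisfies $\|z\|\le\sqrt2D_\nu$. The formula of the second form is valid whenever $D_\nu<E_\nu/2$.

(c). If $E_\nu=0$ and $|z_0|\le1$, the head output has modulus at most $\Lambda^{2h+1}$.

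**Proof.** (a). We may assume $h\ge2$. The angles in $W$ equal $\pi/2$ before some index $l$, take a value $\theta\in[0,\pi/2]$ at $l$, and vanish afterwards. If $(I+W)z=f$, then $f_j=z_j-z_{j+1}$ for $j\le l-2$, $f_j=2z_j$ for $j>l$, and

$$\sum_{j<l}f_j=(1+\cos\theta)z_0-z_l\sin\theta,\qquad f_l=z_0\sin\theta+(1+\cos\theta)z_l.$$

Hence $\|z\|_\infty\le2\|f\|_1$, and $\|(I+W)^{-1}\|=O(s)$. The spectrum thus lies in an arc avoiding $-1$ on which $\zeta\mapsto\zeta^t$ is $O(s)$-Lipschitz. For normal matrices, expansion in the two eigenbases gives $\|\varphi(W)-\varphi(W')\|_F\le\operatorname{Lip}(\varphi)\|W-W'\|_F$. Only one angle varies at a time, with slope $O(s^{-11})$ in $\log E_\nu$. Finally, the principal logarithms of $W,Q$ have norm at most $\pi$.

(b), (c). In the first form, let $c_j$ be the value of $z_j$ just after rotation $j$, and let $c_0=z_0$. Either that rotation has angle $\pi/2$ or $r_j<\Lambda^{2j+1}$. Therefore

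$$|c_j|\le\max\{|z_0|,\Lambda^{2j+1}\}, \tag{4}$$

which proves (c).

We claim that the head output has modulus at most $\sqrt2\|(z_0,z_h)\|$. In the second form this is clear, because $W^t$ fixes the head. In the first form it is clear if the last angle is zero. Otherwise, either $E_\nu>\Lambda^{2h}$, in which case $c_{h-1}=z_0$, or $r_h>\Lambda^{2h}$, in which case (4) gives $|c_{h-1}|\le\max\{|z_0|,|z_h|\}$. This proves the claim.

The ends of a module are untouched before its gate. Applying the claim to the children therefore gives $\|z\|\le\sqrt2D_\nu$.

If $D_\nu<E_\nu/2$, the angles of the first form are thus $\theta_j(E_\nu)$. If the last one is nonzero, then $We_0=e_{h-1}$. In either case the product of the rotations is $WQ$. Since $t=1$ when $D_\nu\ge E_\nu/s$, (b) follows. ∎

**Lemma 3.3.**

(a). If $|u_i|\le1$ for all $i>p$, then $\Gamma(u)-u$ vanishes on the wires $i>p+1$. It is unchanged when the inputs on these wires are replaced by zero. If $p=0$, then $\Gamma(u)=u$.

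(b). $\Gamma(\alpha e_M)=\alpha e_1$ for $\alpha\ge\Lambda^{2s+1}$.

(c). Let $\|u\|<\Lambda^{4s}$. There is a set $S$ of at most $s^{19}$ wires such that, near $u$, the matrix $U$ is the identity outside $S$. Near $u$, the map $\Gamma-I$ depends only on the wires in $S$ and those with $|u_i|\ge1$.

(d). If $\|u\|<\Lambda^{4s}$, then $U(u)$ is an $O(\varepsilon)$-frame of $\Gamma$ at $u$.

**Proof.** (a). Gates of modules lying after $p$ are identities. Gates of modules ending at or before $p+1$ neither move nor depend on later wires.

Any remaining module contains $p$ and has $E_\nu=0$. Suppose $p$ lies in the part, a child or the head wire, that supplies $z_j$. The rotations with index below $j$ have angle zero. If $p$ is the last wire of this part, rotation $j$ involves wire $p+1$ and no later wire. Otherwise, Lemma 3.2(c) gives $|z_j|\le\Lambda^{2j-1}$, so rotation $j$ also has angle zero. The rotations above $j$ involve only wires up to $p$. The same description holds after the replacement by zeros.

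(b). All gates except the last receive zero. The last has the first form, and all its angles are $\pi/2$.

(c). Call $\nu$ *active* if $D_\nu\ge s^{-2}\max\{E_\nu,\Lambda^2\}$. Every other gate is the identity near $u$, because either $t=0$ or all its angles vanish. For an active module, $\|\hat u_{I_\nu}\|\ge D_\nu/2\ge1$.

List the active modules of one order from right to left. They are disjoint, so $E_\nu\ge1$ from the second one onwards, and $E_\nu^2$ grows at each step by a factor at least $1+s^{-4}/4$. Since $E_\nu<\Lambda^{4s}$, there are $O(s^{16})$ active modules of each order. Take $S$ to be the union of their sets $I_\nu$.

(d). Each gate is the identity near $D_\nu=E_\nu=0$. Together with Lemma 3.2, this shows that $U$ is locally Lipschitz. One-sided directional derivatives exist and obey the chain rule. We denote the derivative in a direction $d$ by a dot. By continuity of $U$, it suffices to prove

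$$\|\dot\Gamma-U(u)d\|=O(\varepsilon)\|d\|. \tag{5}$$

Let $\mathcal T$ be the set of active modules with $D_\nu\le E_\nu/s$. The derivative of a gate output is the gate matrix times $\dot z$, plus two errors. The first error $\eta_\nu$ comes from $\dot t$. It occurs only for $\nu\in\mathcal T$, and

$$\|\eta_\nu\|\le O(\varepsilon)\big(|\dot D_\nu|+D_\nu|\dot E_\nu|/E_\nu\big). \tag{6}$$

The second comes from the angles. Since $|\dot E_\nu|\le\|d\|$, it has norm $O(s^{-10})(\|\dot z\|+\|d\|)$. This follows from Lemma 3.2 on $\mathcal T$. For the other active gates it follows by adding the errors of at most $s$ rotations, each with logarithmic slope $O(s^{-11})$.

We first sum the squares in (6). Clearly $\sum_\nu|\dot D_\nu|^2\le2\|d\|^2$. Given $\lambda>0$, let $p\ge0$ be least with $\|\hat u_{>p}\|\le\lambda$. A module in $\mathcal T$ with $E_\nu\le\lambda$ either contains $p$ or lies after it. At most $s$ contain $p$, and each of these has $D_\nu\le\lambda/s$. For the others we use $D_\nu\le2\|\hat u_{I_\nu}\|$. Hence

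$$\sum_{\nu\in\mathcal T,\ E_\nu\le\lambda}D_\nu^2\le9\lambda^2. \tag{7}$$

Put $B_l=\{i:2^{l-1}<\|\hat u_{\ge i}\|\le2^l\}$, so that $\|\hat u_{B_l}\|\le2^l$. If $2^{j-1}<E_\nu\le2^j$, the Cauchy–Schwarz inequality gives $|\dot E_\nu|\le2\sum_{l\le j}2^{l-j}\|d_{B_l}\|$. By (7) and Young's convolution inequality,

$$\sum_{\nu\in\mathcal T}\frac{D_\nu^2|\dot E_\nu|^2}{E_\nu^2}\le144\sum_j\Big(\sum_{l\le j}2^{l-j}\|d_{B_l}\|\Big)^2\le576\|d\|^2.$$

Thus $\sum_\nu\|\eta_\nu\|^2=O(\varepsilon^2)\|d\|^2$.

Next, freeze all gate matrices and pull $\eta_\nu$ back through them to the input space. This preserves its norm. The resulting vector is supported on the wires on which the input of gate $\nu$ depends in the frozen linear circuit. These wires lie in $\nu$. A proper submodule $\mu\in\mathcal T$ influences that input only through its head output, which is a combination of the two ends of $\mu$. A wire is an end of only one module, so it lies in at most two of these supports. Consequently, every partial sum of the propagated errors $\eta_\nu$ has norm $O(\varepsilon)\|d\|$.

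Finally, let $Z$ be the largest norm of the derivative of the whole state, initially or after the gates of some order. The angle errors of one order have disjoint supports. By the count in (c), their sum has norm $O(s^{-10})(Z+s^8\|d\|)$. Adding over the orders, the accumulated error is always at most $O(\varepsilon)\|d\|+O(s^{-9})Z$. This gives $Z\le2\|d\|$, and then (5). ∎

Each wire will be represented by features at the levels $l=0,\dots,H$, where $H=s^{13}$. For $a,c\in\mathbb R^{H+1}$, define

$$\tau(a,c)=\max_l\max\{|a_l|-s^l,\ |c_l|-s^l,\ 0\},\qquad\Pi(a,c)=(T(\tau)a,\ c).$$

Here $T(\tau)=T_1T_2\cdots T_H$, and $T_l$ rotates $(a_l,a_{l-1})$ by $\frac\pi2[\log_s\tau-l-1]$. We call $(T(\tau)a)_0$ the *value* of $(a,c)$. It equals $a_0$ when $\tau=0$.

**Lemma 3.4.**

(a). $T(\tau)\oplus I$ is an $O(\varepsilon)$-frame of $\Pi$, so $\Pi$ is a homeomorphism satisfying (3). The value has modulus at most $2\tau+1$.

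(b). Suppose that $\Pi(a,c)$ and $\Pi(a',c)$ differ only in the value, and that the corresponding $\tau,\tau'$ are less than $s^H$. If $\min\{\tau,\tau'\}\ge s^{l+3}$, then $T(\tau)e_l=T(\tau')e_l=-e_{l+1}$ and $a_l'=a_l$. Otherwise $|a_l|,|a_l'|,|c_l|\le3s^{l+3}$.

**Proof.** (a). For $s^{l+1}\le\tau\le s^{l+2}$ with $1\le l\le H$, only $T_l$ varies. The factors of lower index have angle $\pi/2$, and those of higher index are identities. The pair rotated by $T_l$ has norm at most $\sqrt2(\tau+s^l)\le2\tau$, which also bounds the value. The angle has derivative $O(\varepsilon/\tau)$ in $\tau$, and $\tau$ is 1-Lipschitz. This gives the frame. Outside these ranges, $T$ is constant and the value is $a_0$ or $a_H$. Since $\Pi$ preserves norms, it is proper.

(b). In the first case, $T_{l+1}$ has angle $\pi/2$ at both $\tau$ and $\tau'$, which gives the assertion. In the second case, assume by symmetry that $\tau<s^{l+3}$. The definition of $\tau$ bounds $a_l$ and $c_l$, and $a_l'$ is bounded likewise if $\tau'<s^{l+3}$. If $\tau'\ge s^{l+3}$, then $a_l'=-(T(\tau)a)_{l+1}$. Its modulus is at most $\|(a_l,a_{l+1})\|\le3s^{l+3}$. ∎

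Let $n\ge s^{204}$ and $N=s^{170}$. Label distinct coordinates of $x\in\mathbb R^n$ as $x_{l,j,t}$, where $0\le l\le H$, $1\le j\le N$ and $1\le t\le s^{20}$. The *key* of wire $i$ is the list $(\pi_{ij},\omega_{ij})_{j\le N}$. All its entries, for all wires, are independent and uniform, with $\pi_{ij}\in\{1,\dots,s^{20}\}$ and $\omega_{ij}\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$. With $\xi_{ilj}=\sqrt N s^{-l-23}x_{l,j,\pi_{ij}}+\omega_{ij}$, the *features* of wire $i$ are

$$a_{il}(x)=\frac{\sqrt2\,s^{l+23}}N\sum_j\sin\xi_{ilj},\qquad c_{il}(x)=\frac{s^{l+23}}N\sum_j\cos2\xi_{ilj}.$$

Different levels use disjoint coordinates. Differentiation gives

$$\|\nabla a_{il}\|^2=1+s^{-l-23}c_{il}\le2,\qquad\|\nabla c_{il}\|\le2,\qquad\|\nabla^2a_{il}\|\le\sqrt2\,s^{-l-23}. \tag{8}$$

A wire is *quiet* at $x$ if, for every $l$, its features of level $l$ have modulus less than $s^l$. It is *very quiet* if these moduli are at most $s^l/2$. Choose $l_*$ so that $\alpha=s^{l_*+2}$ lies in $[\Lambda^{2s+2},s\Lambda^{2s+2}]$, and put

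$$v=\alpha\nabla a_{1l_*}(0),\qquad x^*=\alpha\nabla a_{Ml_*}(0).$$

**Lemma 3.5.** At a point independent of its key, a wire is very quiet with probability at least $1-e^{-s^2}$. With probability at least $1-e^{-2s}$, the keys are *good*, in the following sense.

(a). $|\nabla a_{il}(x)^\top\nabla a_{i'l}(x)|\le4s^{-20}$ for all $x$, $l$ and $i\ne i'$.

(b). The features of any set of at most $s^{81}$ wires form a 4-Lipschitz map of $x$.

(c). At every $x$, at most $s^{80}$ wires are not quiet.

(d). All wires are very quiet at $0$, and all wires $i<M$ are very quiet at $x^*$.

**Proof.** At a fixed point, a feature is an average of $N$ independent centered variables bounded by $\sqrt2s^{l+23}$. By Hoeffding's inequality, its modulus exceeds $s^l/2$ with probability at most $2\exp(-s^{124}/16)$. This proves the first assertion and (d).

For $q=1,2$, define the complex unit vectors

$$b_{iq}=N^{-1/2}\sum_j\exp(\sqrt{-1}\,q\omega_{ij})\,e_{(j,\pi_{ij})}.$$

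Apply Hoeffding's inequality and a union bound over at most $4^s$ pairs. Except with probability $e^{-s^2}$, all $i\ne i'$ satisfy

$$|\langle b_{iq},b_{i'q}\rangle|\le s^{-81},\qquad\#\{j:\pi_{ij}=\pi_{i'j}\}\le2Ns^{-20}.$$

The second inequality gives (a). By the first, any $s^{81}$ of the $b_{iq}$ with fixed $q$ have a Gram matrix of norm at most 2.

Fix $l$, and let $F_q$ have entries $\exp(-\sqrt{-1}\,q\sqrt Ns^{-l-23}x_{l,j,t})$. Up to sign, the derivatives of $a_{il}$ and $c_{il}$ in a direction $d$ are respectively $\sqrt2$ and $2$ times a real or imaginary part of $\langle b_{iq},F_q\odot d_l\rangle$. Here $d_l$ is the level-$l$ block of $d$, and $\odot$ is the entrywise product. The Gram bound makes the sum of their squares at most $12\|d_l\|^2$, which proves (b).

The same argument with $F_q$ itself gives $\sum_i(a_{il}^2+c_{il}^2)\le6s^{2l+66}$ over any such set of wires. Hence at most $6s^{66}$ wires violate quietness at level $l$. Summing over the levels proves (c). ∎

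We now define the map on $\mathbb R^n$. Let $u_i$ be the value of $(a_i(x),c_i(x))$, and put

$$\vartheta=1+\Lambda^{-6s}\|x\|^2,\qquad u'=\vartheta\,\Gamma(u/\vartheta).$$

Obtain $(a_i',c_i)$ by replacing the value $u_i$ in $\Pi(a_i,c_i)$ by $u_i'$ and applying $\Pi^{-1}$. Set

$$V_{il}=a_{il}'-a_{il},\qquad\Phi(x)=x+\sum_{i,l}V_{il}\nabla a_{il}(x). \tag{9}$$

Let $\Phi_p$ be defined in the same way, with the features of all wires $i>p$ replaced by the zero function. It depends only on the first $p$ keys.

**Lemma 3.6.** Suppose that the keys are good.

(a). If all wires $i>p$ are quiet at $x$, then $\Phi(x)=\Phi_{p+1}(x)$. If all wires are quiet, then $\Phi(x)=x$.

(b). $\Phi$ is the identity outside a ball and has an orthogonal $O(\varepsilon)$-frame everywhere.

(c). $\|\Phi(x^*)-v\|=O(\varepsilon\alpha)$.

**Proof.** (a). A quiet wire has $|u_i|<1\le\vartheta$, so Lemma 3.3(a) applies.

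(b). Compare the features of the nonquiet wires at $x$ with their values at $0$. Lemma 3.5 gives $\|(\tau_i)_i\|\le4\|x\|$, and hence

$$\|u\|\le8\|x\|+\sqrt M. \tag{10}$$

Thus $\|u/\vartheta\|<\Lambda^{4s}$ everywhere. For $\|x\|\ge\Lambda^{7s}$ we have $\|u/\vartheta\|<1$, so $\Phi(x)=x$. For $\|x\|\le2\Lambda^{7s}$, the identity $\|u'\|=\|u\|$ and Lemma 3.4(a) give $\tau_i,\tau_i'\le\Lambda^{8s}<s^H$. So Lemma 3.4(b) applies there.

Fix $x_0$ with $\|x_0\|<2\Lambda^{7s}$, and take $S$ from Lemma 3.3(c) at $u/\vartheta$. Evaluate at $x_0$ the orthogonal matrix

$$\widehat U=\Big(\bigoplus_iT(\tau_i')\Big)^{-1}\,U(u/\vartheta)\,\Big(\bigoplus_iT(\tau_i)\Big),$$

where the middle factor acts only on the values.

By Lemmas 3.3(d) and 3.4(a), the remainder $V-(\widehat U-I)a$ is locally $O(\varepsilon)$-Lipschitz in the features. Its local Lipschitz constant in $\vartheta$ is $O(\varepsilon)(\|u\|+1)/\vartheta$, because $\Gamma$ minus its frame vanishes at the base point. By (10),

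$$(\|u\|+1)\|\nabla\vartheta\|/\vartheta=O(1).$$

Near $x_0$, the remainder is supported on the wires in $S$. It depends only on $\vartheta$, these wires, and those that are not quiet at $x_0$. Lemma 3.5(b),(c) therefore shows that it is locally $O(\varepsilon)$-Lipschitz in $x$. By Lemma 3.5(b), multiplication by the gradients in (9) preserves this order.

The variation of the gradients contributes $O(1/s)$. Indeed, the Hessians of different levels act on disjoint coordinates, so Lemma 3.4(b) and (8) give

$$\Big\|\sum_{i,l}V_{il}\nabla^2a_{il}\Big\|\le\max_l\ s^{19}\cdot6s^{l+3}\cdot\sqrt2s^{-l-23}=O(1/s).$$

By Lemma 3.4(b), $\widehat U$ is the identity outside the index set

$$\mathcal I=\{(i,l):i\in S,\ \min\{\tau_i,\tau_i'\}<s^{l+3}\}.$$

Let $J$ have the rows $\nabla a_{il}(x_0)^\top$ for $(i,l)\in\mathcal I$. We have shown that $I+J^\top(\widehat U_{\mathcal I}-I)J$ is an $O(\varepsilon)$-frame of $\Phi$ at $x_0$.

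On $\mathcal I$ we have $|c_{il}|\le3s^{l+3}$. Hence (8), Lemma 3.5(a) and $|S|\le s^{19}$ imply $\|JJ^\top-I\|=O(1/s)$. Replacing $J$ by $(JJ^\top)^{-1/2}J$ changes the frame by $O(1/s)$ and makes it orthogonal.

(c). Work at $x^*$. For $i\in\{1,M\}$, let $\bar a_i$ be $a_i$ with the levels $l\le l_*+1$ set to zero. Lemma 3.5(d), (8) and Taylor's formula give

$$a_1=\bar a_1+O(\alpha/s),\qquad a_M=\bar a_M+\alpha e_{l_*}+O(\alpha/s),\qquad|c_{Ml_*}|\le3\alpha. \tag{11}$$

All features other than $a_{Ml_*},c_{Ml_*}$ satisfy the very quiet bounds.

For $\tau\le3\alpha$, the matrix $T(\tau)$ acts only on the levels up to $l_*+1$. For $\alpha/2\le\tau\le3\alpha$, it sends $e_{l_*}$ to $e_0+O(\varepsilon)$. Therefore

$$\Pi(\bar a_i,c_i)=(\bar a_i,c_i),\qquad\Pi(\bar a_i+\alpha e_{l_*},c_i)=(\bar a_i+\alpha e_0,c_i)+O(\varepsilon\alpha).$$

It follows that $u=\alpha e_M+O(\varepsilon\alpha)$. Since $\vartheta\le2$, Lemma 3.3(b),(d) gives $u'=\alpha e_1+O(\varepsilon\alpha)$. Applying the 2-Lipschitz map $\Pi^{-1}$ on each wire yields

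$$V=\alpha(e_{(1,l_*)}-e_{(M,l_*)})+O(\varepsilon\alpha),$$

with the error supported on the wires in $S\cup\{1,M\}$. Substituting in (9), and using (8) and Lemma 3.5(b), proves the assertion. ∎

**Theorem 3.2.** There is an absolute constant $C_0$ such that the following holds for all sufficiently large $n$. Consider a randomized algorithm making at most $2^{n^{1/205}}$ queries, each of which returns the value and all derivatives of a map at one point. Then there is a $C^\infty$ diffeomorphism $g$ of $\mathbb R^n$ with

$$\|x-x'\|\le\|g(x)-g(x')\|\le\Big(1+\frac{C_0}{\log n}\Big)\|x-x'\| \tag{12}$$

on which the algorithm outputs a point with $\|g(x)\|\le\|g(0)\|/2$ with probability at most $2^{-n^{1/205}}$.

The same bound holds for finding a $\frac12$-solution of (2) under (A) and (B), with $\kappa=1+C_0/\log n$ and $L=\beta=\rho_1=\rho_2=1$.

**Proof.** Take $s=\lfloor n^{1/204}\rfloor$, so that $\varepsilon=O(1/\log n)$. Let a tilde denote convolution with a smooth even probability density supported in a ball of radius $r<1/10$.

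There are finitely many choices of keys. By Lemma 3.6(b) and compactness, one $r$ can be chosen so that, for all good keys, $D\widetilde\Phi$ is everywhere within $\eta=O(\varepsilon)$ of an orthogonal matrix. Also, $\widetilde\Phi$ is the identity outside a ball. By (3), the map

$$g=(\widetilde\Phi-v)/(1-2\eta)$$

is a smooth diffeomorphism satisfying (12).

By (8), a wire that is very quiet at a point is quiet within distance $1/5$ of it. Hence $\widetilde\Phi(0)=0$, and Lemma 3.6(c) gives

$$\|g(0)\|=(1+O(\varepsilon))\alpha,\qquad\|g(x^*)\|=O(\varepsilon\alpha). \tag{13}$$

Fix the random choices of the algorithm. Since $2^{n^{1/205}}\le M-2$, we may assume that it queries $x_1,\dots,x_{M-2}$ and outputs $x_{M-1}$. Simulate it by answering query $p$ from $(\widetilde\Phi_{p+1}-v)/(1-2\eta)$, extending its rule arbitrarily to inconsistent answers. In this simulation, $x_p$ depends only on the first $p$ keys.

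By Lemma 3.5, with probability at least $1-e^{-s}$ the keys are good and, for every $p$, all wires $i>p$ are very quiet at $x_p$. On this event, Lemma 3.6(a) shows that the simulation coincides with the actual run on $g$. Moreover, wire $M$ is quiet at the output. By (8) and (11),

$$\|x_{M-1}-x^*\|\ge\frac{|a_{Ml_*}(x^*)-a_{Ml_*}(x_{M-1})|}{\sqrt2}\ge\frac{(1-O(1/s))\alpha}{\sqrt2}.$$

Together with (12) and (13), this gives $\|g(x_{M-1})\|>\|g(0)\|/2$. Averaging over the random choices of the algorithm, we find good keys for which the success probability is at most $2e^{-s}\le2^{-n^{1/205}}$.

For the last assertion, take $\mathcal X=\mathbb R^n$, $\mathcal Y=\mathbb R$, $f_1=g_1=g$ and $f_2=g_2=I$, with $A,B,b,w^k$ zero and $\beta=1$. Then $R(w)=(g(x),y,\lambda)$ and $R(\bar w)=0$. Every $\frac12$-solution therefore satisfies $\|g(x)\|\le\|g(0)\|/2$. ∎

**Remark 3.1.** The hard problem has a unique solution, and its operator pair is uniformly strongly monotone with modulus 1. The theorem imposes no bound on the second derivatives of $g$, so it does not conflict with estimates for Newton-type methods that depend on such a bound.

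## 4 Conclusions

Under (A) and (B), with the other constants fixed, the cost of a proximal subproblem changes from at most linear in $n$ to exponential in a power of $n$ as $(\kappa-1)\log n$ passes between two absolute constants. Uniform strong monotonicity alone therefore does not make the subproblems tractable, even for smooth operators whose condition number tends to one. We have not determined whether the transition occurs at a single constant, and the exponent $1/205$ has not been optimized.
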